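\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
\Large\bf A necessary and sufficient condition for geometric consistency of principal component scores in high-dimensional mixtures
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yata and Aoshima proved that the first $k-1$ sample principal component (PC) scores of a $k$-class mixture converge to the vertices of a simplex when the dimension grows and the sample size $n$ is fixed. They required every within-class eigenvalue to be negligible beside the squared distances between the means. We remove this requirement. For each $p$, a regularized Mahalanobis separation of the means controls whether the simplex appears among the first $p$ scores. The bound needs only second moments and holds in finite samples. For normal populations with an arbitrary common covariance matrix, divergence of the separation is also necessary. For two such populations, the condition at $p=n-2$ is necessary and sufficient for consistent clustering by any method based on Euclidean distances. In particular, $r$ dominant nuisance eigenvalues, however large, can be overcome with $r+3$ observations and not with fewer.
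\end{abstract}

\section{Introduction}
High-dimension, low-sample-size (HDLSS) data acquire a rigid geometry when the dimension $d$ grows and the sample size $n$ does not \citep{Hall}. \citet{Jung} and \citet{Hellton} studied principal component analysis (PCA) in this regime when a few eigenvalues are very large. The leading sample PC scores are then asymptotically linear transforms of the true ones. \citet{YA} considered mixtures, and showed that the scores of each class gather at one vertex of an explicit simplex; see also \citet{YA20}. They called this property geometric consistency.

Their theorem excludes large within-class eigenvalues. They also reported microarray data in which such eigenvalues occur and the classes are separated by a later component, a phenomenon that goes back to \citet{Chang}. Their explanation of it concerns only the true PC scores. The later clustering guarantees of \citet{GV}, \citet{Abbe}, \citet{Ndaoud} and \citet{DKLP} are much sharper in other respects, but they too need the squared distance between two means to exceed the largest eigenvalue of those classes. Methods that adjust for factors or covariances, such as those of \citet{Tang} and \citet{Huang}, estimate this structure from a growing sample. For fixed $n$, \citet{Nakayama} showed that projecting out an estimated spike can fail to make a support vector machine consistent, although the labels are known. In this paper, we keep $n$ fixed and allow arbitrary eigenvalues.

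Let $x_1,\dots,x_n\in\R^d$ be independent, with $x_j$ drawn from population $\Pi_{c(j)}$. Population $\Pi_i$, $i=1,\dots,k$, has mean $\mu_i$ and covariance matrix $\Sigma_i$. The labels $c(j)$ are unobserved, and we condition on them. Let $n_i\ge1$ be the class sizes, $\eta_i=n_i/n$, $\eta_{(i)}=\eta_1+\dots+\eta_i$ and $\eta_{(0)}=0$. Put $\mu_{i,l}=\mu_i-\mu_l$, $\Delta_{i,l}=\|\mu_{i,l}\|^2$ and $\Delta_{\min}=\min_{i<l}\Delta_{i,l}$. Limits are taken as $d\to\infty$ with $k\ge2$ and the $n_i$ fixed. Define $v_1,\dots,v_k\in\R^{k-1}$ by
\[
v_{il}=\begin{cases}
0 & (i<l),\\
\sqrt{(1-\eta_{(l)})/\{\eta_l(1-\eta_{(l-1)})\}} & (i=l),\\
-\sqrt{\eta_l/\{(1-\eta_{(l)})(1-\eta_{(l-1)})\}} & (i>l).
\end{cases}
\]
Let $\hat z_{lj}$ be the normalized $l$th sample PC score of $x_j$. Theorem 3 of \citet{YA} states that, with a suitable sign for each component,
\begin{equation}\label{ya}
\hat z_{lj}\to v_{c(j)l}\quad\text{in probability for } l=1,\dots,k-1;\ j=1,\dots,n,
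\end{equation}
under the following conditions, which we number as they do:
\begin{itemize}
\item[(C2)] $\max_i\tr(\Sigma_i^2)=o(\Delta_{\min}^2)$;
\item[(C3)] $\max_i\var(\|x-\mu_i\|^2\mid x\in\Pi_i)=o(\Delta_{\min}^2)$;
\item[(C4)] $\max_{i,l}|\tr(\Sigma_i)-\tr(\Sigma_l)|=o(\Delta_{\min})$;
\item[(C5)] for $i<l$, the angle between $\mu_{i,i+1}$ and $\mu_{l,l+1}$ tends to $\pi/2$, and $\Delta_{l,l+1}=o(\Delta_{i,i+1})$;
\item[(C6)] $\max_{i\le k-2,\,l}\mu_{i,i+1}^T\Sigma_l\mu_{i,i+1}=o(\Delta_{\min}^2)$.
\end{itemize}

In Section 2, we give a single condition under which the simplex appears among the first $p$ scores, and we recover the classes from those scores. The case $p=k-1$ yields (\ref{ya}) under weaker assumptions. In Section 3, we prove that the condition is necessary for normal populations with a common covariance matrix. For two classes, we also show that no distance-based method succeeds when the condition fails at $p=n-2$. Section 4 contains examples. All proofs are in the Appendix.

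\section{PC scores for general mixture model}
\subsection{Preliminary}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let
\[
\mu=\sum_i\eta_i\mu_i,\qquad M=\sum_i\eta_i(\mu_i-\mu)v_i^T,\qquad \Sigma_*=\sum_i\eta_i\Sigma_i .
\]
The mixture with weights $\eta_i$ has covariance matrix $\Sigma=MM^T+\Sigma_*$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$ and its orthonormal eigenvectors by $h_1,\dots,h_d$. Denote the eigenvalues of $\Sigma_*$ by $\ell_1\ge\dots\ge\ell_d$.

Let $S_D$ be the $n\times n$ dual sample covariance matrix, with entries $(x_j-\bar x)^T(x_{j'}-\bar x)/(n-1)$. Let $\cE\subset\R^n$ be the orthogonal complement of $1_n=(1,\dots,1)^T$. Take an orthonormal basis $\hat u_1,\dots,\hat u_{n-1}$ of $\cE$ consisting of eigenvectors of $S_D$, in decreasing order of the eigenvalues. Then $\hat z_{lj}=n^{1/2}\hat u_{lj}$. For $k-1\le p\le n-1$, put
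\begin{equation}\label{loss}
L_p=\min_{R}\frac1n\sum_{j=1}^n\big\|R^T(\hat z_{1j},\dots,\hat z_{pj})^T-v_{c(j)}\big\|^2,
\end{equation}
where $R$ ranges over the $p\times(k-1)$ matrices with orthonormal columns. We call the first $p$ scores \emph{geometrically consistent} if $L_p\to0$ in probability. This means that (\ref{ya}) holds after a rotation of those scores. Since $L_{n-1}=0$ for all data, the property is informative only for $p\le n-2$.

The part of the data beyond the first $p$ true components enters through
\[
\tau_p=\Big(\sum_{s>p}\lambda_s^2\Big)^{1/2},\qquad
\psi_p=\frac1n\sum_{j=1}^n\E\Big|\sum_{s>p}\big[\{h_s^T(x_j-\mu)\}^2-\lambda_s\big]\Big|,\qquad
\rho_p=\tau_p+\psi_p .
\]
Here $\tau_p$ measures the departure of the residual vectors from orthogonality, and $\psi_p$ their departure from a common length. If $\rho_p=0$, it may be replaced by any positive number in this section. For $\rho>0$, define
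\[
\delta(\rho)=\lambda_{\min}\{M^T(\Sigma_*+\rho I_d)^{-1}M\}.
\]
When $k=2$, this is $\eta_1\eta_2\,\mu_{1,2}^T(\Sigma_*+\rho I_d)^{-1}\mu_{1,2}$.

\subsection{Consistency property of the first $p$ PC scores}
Our basic assumption is the following.
\begin{condition}\label{A}
$\delta(\rho_p)\to\infty$ as $d\to\infty$.
\end{condition}

\begin{theorem}\label{t1}
For all $d$, $n$ and $k-1\le p\le n-1$, and all populations with finite second moments,
\[
\E(L_p)\le\frac{14(k-1)}{\delta(\rho_p)} .
\]
In particular, the first $p$ scores are geometrically consistent under Condition \ref{A}.
\end{theorem}

The constant does not depend on $n$, so the bound also applies when $n$ grows. When $p=k-1$, the only role of (C5) is to fix the rotation.

\begin{corollary}\label{c1}
(i) Suppose that (C2) to (C4) hold and $\liminf\lambda_{\min}(M^TM)/\Delta_{\min}>0$. Then Condition \ref{A} holds with $p=k-1$. The assumption on $M$ follows from (C5).

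(ii) Under (C5) and Condition \ref{A} with $p=k-1$, the limit (\ref{ya}) holds.
\end{corollary}

\begin{remark}
Corollary \ref{c1} contains Theorem 3 of \citet{YA} and shows that (C6) can be deleted from it. In Section 4.2, the limit (\ref{ya}) holds although (C2), (C3) and (C6) all fail.
\end{remark}

\subsection{Clustering by the first $p$ PC scores}
The rotation in (\ref{loss}) depends on the labels, so we have to find it from the data. For a partition $\cG$ of $\{1,\dots,n\}$ into $k$ nonempty groups, let $L_p(\cG)$ be (\ref{loss}) computed as if $\cG$ were the true partition $\cG_0$. The value does not depend on the order of the groups. Let $\hat\cG_p$ minimize $L_p(\cG)$. On the event $\hat\cG_p=\cG_0$, this minimization also gives the rotation.

The idea of seeking a label vector near the span of the variables is known. \citet{Davis} analyzed it for normal mixtures with unknown covariance and $n>d$. \citet{Zadik} treated a noiseless version with one more observation than variables. We apply it to PC scores.

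A large component that takes only two values looks like a class label. We exclude this by the next condition. Let $z_j=(\lambda_s^{-1/2}h_s^T(x_j-\mu))_{s\le p}$ be the vector of normalized true scores.
\begin{condition}\label{B}
For each $j$,
\[
\lim_{\epsilon\downarrow0}\limsup_{d\to\infty}\sup_{w,t}\Prob\{|w^Tz_j-t|\le\epsilon\var(w^Tz_j)^{1/2}\}=0,
\]
where the supremum is over $t\in\R$ and $w\in\R^p$ with $\var(w^Tz_j)>0$.
\end{condition}
All log-concave populations satisfy Condition \ref{B}, because a log-concave density on $\R$ with unit variance is bounded by one.

\begin{theorem}\label{t2}
Assume Condition \ref{A}. Then $\Prob(\hat\cG_p=\cG_0)\to1$ in each of the following cases:
\begin{itemize}
\item[(i)] $p=k-1$;
\item[(ii)] $\lambda_p/\rho_p\to\infty$, Condition \ref{B} holds, and $n_i\ge p-k+3$ for all $i$.
\end{itemize}
\end{theorem}

\begin{remark}
The assumption $\lambda_p/\rho_p\to\infty$ is automatic if $p$ is the first index at which Condition \ref{A} holds, in the sense that $\delta(\rho_{p-1})=O(1)$. Indeed, $\rho_{p-1}\le\rho_p+3\lambda_p$, and
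\begin{equation}\label{scale}
\delta(\rho)/C\le\delta(C\rho)\le\delta(\rho)\quad\text{for } C\ge1 .
\end{equation}
\end{remark}

\section{PC scores for normal mixture model}
Throughout this section, $\Pi_i=N_d(\mu_i,\Sigma_*)$ with $\Sigma_*$ positive definite. The means and $\Sigma_*$ may depend on $d$ in any way. By Lemma \ref{lpsi}, $\psi_p=O(\tau_p)$. Hence Condition \ref{A} is equivalent to $\delta(\tau_p)\to\infty$, which involves only the means and $\Sigma_*$.

\subsection{Necessary and sufficient condition when $k\ge2$}
\begin{theorem}\label{t3}
Let $k-1\le p\le n-2$. The first $p$ scores are geometrically consistent if and only if
\begin{equation}\label{iff}
\lambda_{\min}\Big[M^T\Big\{\Sigma_*+\Big(\sum_{s>p}\lambda_s^2\Big)^{1/2}I_d\Big\}^{-1}M\Big]\to\infty .
\end{equation}
When (\ref{iff}) holds, $\Prob(\hat\cG_p=\cG_0)\to1$.
\end{theorem}

No eigenvalue gap is assumed, and the classes may have any sizes. The theorem determines how many PC scores are needed to display the simplex. Together with Corollary \ref{c1}(ii), it gives the exact condition for the original limit.

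\begin{corollary}\label{c2}
Assume (C5) and $n>k$. Then (\ref{ya}) holds if and only if (\ref{iff}) holds with $p=k-1$.
\end{corollary}

\subsection{Boundary of consistent clustering when $k=2$}
Condition (\ref{iff}) becomes weaker as $p$ increases, and is weakest at $p=n-2$. We now show that no other use of the scores can go further.

By a \emph{rule} we mean a measurable map from $S_D$ to partitions. Since $S_D$ and the pairwise Euclidean distances determine each other, rules include $k$-means, Euclidean hierarchical clustering and kernel PCA with a radial kernel. A rule may depend on $\Sigma_*$, $\mu_{1,2}$, $n_1$ and $n_2$. We suppose only that the distance between the means is not known exactly: the actual mean difference is $t\mu_{1,2}$ for some $t\in[1,2]$. The \emph{risk} of a rule is the supremum of its probability of not returning $\cG_0$, taken over $t\in[1,2]$ and over the labelings with class sizes $n_1$ and $n_2$.

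\begin{theorem}\label{t4}
Let $k=2$ and $n\ge3$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\mu_{1,2}^T(\Sigma_*+\tau_{n-2}I_d)^{-1}\mu_{1,2}\to\infty$;
\item[(ii)] the risk of $\hat\cG_{n-2}$ tends to zero;
\item[(iii)] the risk of some sequence of rules tends to zero.
\end{itemize}
\end{theorem}

The rule $\hat\cG_{n-2}$ has no tuning parameter. It selects the split whose label vector has the smallest absolute correlation with the \emph{last} sample PC score.

\section{Examples}
\subsection{Dominant nuisance eigenvalues when $k=2$}
Take normal populations with $\Sigma_*=\diag(\ell_1,\dots,\ell_r,1,\dots,1)$, where $r\ge1$ and $\ell_r\ge1+\Delta_{1,2}$. Let $\mu_{1,2}$ be orthogonal to the first $r$ axes. The $\ell_s$ may grow at arbitrary and different rates, and (C2) fails. The eigenvalues of $\Sigma$ are $\ell_1,\dots,\ell_r,\ 1+\eta_1\eta_2\Delta_{1,2},\ 1,\dots,1$. Therefore
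\[
\delta(\tau_p)\le1\quad(p\le r),\qquad
\delta(\tau_p)=\frac{\eta_1\eta_2\Delta_{1,2}}{1+(d-p)^{1/2}}\quad(p>r).
\]
By Theorem \ref{t4}, a consistent rule exists if and only if
\[
n\ge r+3\qquad\text{and}\qquad\Delta_{1,2}/d^{1/2}\to\infty .
\]
The second requirement is the one needed when $\Sigma_*=I_d$. Thus each nuisance eigenvalue costs exactly one observation, whatever its size. When $n\le r+2$, every rule fails, even if the Mahalanobis distance diverges.

The positive part does not need normality. Let the coordinates within each class be independent and log-concave, with the same $\Sigma_*$ as above. The first $r$ variances may differ between the classes, and the others equal one. Then $\rho_{r+1}=O(d^{1/2})$. Theorem \ref{t2} applies with $p=r+1$ when $\Delta_{1,2}/d^{1/2}\to\infty$ and $n_1,n_2\ge r+2$.

\subsection{Unrotated PC scores when $k=3$}
Let the two columns of $M$ be orthogonal, with squared lengths $d^2$ and $d$. Take normal populations with $\Sigma_*=I_d+d^{3/2}hh^T$, where $h$ is the unit vector along the first column. Then (C5) holds and $\Delta_{\min}$ is of order $d$, so (C2), (C3) and (C6) fail. However, $\tau_2=(d-2)^{1/2}$ and $\delta(\tau_2)$ is of order $d^{1/2}$. Hence (\ref{ya}) holds for the ordinary first two scores.

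\section{Concluding remarks}
We have shown that large within-class eigenvalues need not destroy the simplex of \citet{YA}. They move it into a larger space of scores, whose dimension is determined by (\ref{iff}).

Our converse results assume normality and a common covariance matrix. The converse for arbitrary rules is proved only for $k=2$; for $k\ge3$, classes with collinear means may be separable although no simplex appears. Finally, $\hat\cG_p$ is defined by a search over partitions, and its guarantees are asymptotic in $d$ for fixed $n$. We have not studied its numerical performance.

\appendix
\section{Appendix}
Put $N=n-1$ and $X_0=(x_1-\mu,\dots,x_n-\mu)$. Let $E$ have columns $e_j=x_j-\mu_{c(j)}$, and let $U$ be the $n\times(k-1)$ matrix with rows $n^{-1/2}v_{c(j)}^T$. The columns of $U$ are an orthonormal basis of the space $\mathcal B$ of vectors in $\cE$ that are constant on each class. We have
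\begin{equation}\label{model}
X_0=n^{1/2}MU^T+E,\qquad \E(EE^T)=n\Sigma_*,\qquad\E(X_0X_0^T)=n\Sigma .
\end{equation}
Define $U_\cG$ in the same way for any partition $\cG$. Let $H_q=(h_1,\dots,h_q)$, $P_q=H_qH_q^T$, $\Lambda_q=\diag(\lambda_1,\dots,\lambda_q)$ and $\hat Q=\sum_{l=p+1}^{n-1}\hat u_l\hat u_l^T$. When $\lambda_q>0$, put
\[
\Gamma_q=\Lambda_q^{-1/2}H_q^T\Sigma_*H_q\Lambda_q^{-1/2}=I_q-m_qm_q^T,\qquad m_q=\Lambda_q^{-1/2}H_q^TM .
\]
When $\delta(\rho)>0$, put $\Omega=M^T(\Sigma_*+\rho I)^{-1}M$ and $W=(\Sigma_*+\rho I)^{-1}M\Omega^{-1}$. Then
\begin{equation}\label{W}
W^TM=I_{k-1},\qquad W^T(\Sigma_*+\rho I)W=\Omega^{-1}\preceq I_{k-1}/\delta(\rho).
\end{equation}
Weyl's inequalities give $\lambda_{s+k-1}\le\ell_s\le\lambda_s$.

\subsection{Lemmas and their proofs}
\begin{lemma}\label{lbasic}
Let $\kappa=\sum_{s>p}\lambda_s$ and $F=X_0^T(I-P_p)X_0-\kappa I_n$. Then $\E\|F\|\le n\rho_p$ and $\|P_pX_0\hat Q\|^2\le2\|F\|$. Moreover, for every partition $\cG$,
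\begin{equation}\label{sin}
\|U_\cG^T\hat Q\|_F^2\le L_p(\cG)\le2\|U_\cG^T\hat Q\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\sum_j\E|F_{jj}|=n\psi_p$. Let $S_j$ be the second moment matrix of $(I-P_p)(x_j-\mu)$. By independence,
\[
\sum_{j\ne j'}\E F_{jj'}^2=\sum_{j\ne j'}\tr(S_jS_{j'})\le\tr\Big\{\Big(\sum_jS_j\Big)^2\Big\}=n^2\tau_p^2 .
\]
This proves the first claim. For a unit vector $a\in\cE$,
\begin{equation}\label{form}
(n-1)a^TS_Da=\|P_pX_0a\|^2+\kappa+a^TFa .
\end{equation}
The matrix $P_pX_0$ has rank at most $p$. By the Courant--Fischer theorem, (\ref{form}) is at most $\kappa+\|F\|$ for unit vectors in the range of $\hat Q$. The second claim follows.

Let $\sigma_1,\dots,\sigma_{k-1}\in[0,1]$ be the singular values of $(\hat u_1,\dots,\hat u_p)^TU_\cG$. Then
\[
L_p(\cG)=\min_R\|(\hat u_1,\dots,\hat u_p)R-U_\cG\|_F^2=2\sum_i(1-\sigma_i),\qquad
\|U_\cG^T\hat Q\|_F^2=\sum_i(1-\sigma_i^2),
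\]
which gives (\ref{sin}).
\end{proof}

\begin{lemma}\label{lpsi}
For every real number $b$,
\[
\psi_p\le\frac2n\sum_j\E\big|\|(I-P_p)e_j\|^2-b\big|+6(k-1)\lambda_{p+1}.
\]
In the model of Section 3, $\psi_p=O(\tau_p)$.
\end{lemma}
\begin{proof}
Write $(I-P_p)(x_j-\mu)=a_j+\tilde e_j$ with $\tilde e_j=(I-P_p)e_j$. Let $J$ be the projection onto the span of the nonrandom vectors $a_j$. It has rank at most $k-1$, and its range is orthogonal to $h_1,\dots,h_p$. We have
\[
\big|\|a_j+\tilde e_j\|^2-\|\tilde e_j\|^2\big|\le2\|a_j\|^2+\|Je_j\|^2 .
\]
The averages over $j$ of $\|a_j\|^2$ and of $\E\|Je_j\|^2$ are each at most $\tr(J\Sigma)\le(k-1)\lambda_{p+1}$. The mean absolute deviation about the mean is at most twice that about $b$. This proves the inequality.

In the normal model, $\tilde e_j$ has a covariance matrix $S$ that does not depend on $j$, and $\tr(S^2)\le\tau_p^2$. Take $b=\tr(S)$ and use $\var(\|\tilde e_j\|^2)=2\tr(S^2)$.
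\end{proof}

\begin{lemma}\label{lrank}
Suppose that $\rho>0$, $\rho\ge\lambda_{p+1}$, $\lambda_p/\rho\to\infty$ and $\Gamma_p\to\Gamma$. Then $\delta(\rho)\to\infty$ if and only if $\rank(\Gamma)\le p-k+1$.
\end{lemma}
\begin{proof}
Let $\delta(\rho)\to\infty$. By (\ref{W}), $W^T\Sigma_*W\to O$ and $W^T\Sigma W\to I$. Also,
\[
W^T(I-P_p)\Sigma_*(I-P_p)W\preceq W^T(I-P_p)\Sigma(I-P_p)W\preceq\rho W^TW\to O .
\]
Hence $C=\Lambda_p^{1/2}H_p^TW$ satisfies $C^TC=W^TP_p\Sigma P_pW\to I_{k-1}$ and $C^T\Gamma_pC=W^TP_p\Sigma_*P_pW\to O$. Thus the kernel of $\Gamma$ has dimension at least $k-1$.

Conversely, let $C$ have $k-1$ orthonormal columns in that kernel, and put $W_1=H_p\Lambda_p^{-1/2}C$. Then $W_1^T(\Sigma_*+\rho I)W_1\to O$ and $W_1^TMM^TW_1\to I$. For a unit vector $y$, let $w=W_1(M^TW_1)^{-1}y$. The Cauchy--Schwarz inequality gives
\[
1=(w^TMy)^2\le w^T(\Sigma_*+\rho I)w\cdot y^TM^T(\Sigma_*+\rho I)^{-1}My .
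\]
The first factor tends to zero uniformly in $y$, so $\delta(\rho)\to\infty$.
\end{proof}

Let $\Xi$ denote a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance two on the diagonal and one above it. The next lemma is a fixed-size, noncentral form of the normal approximation to Wishart matrices; compare \citet{Bubeck} and \citet{Eldan}.

\begin{lemma}\label{lclt}
Let $Y=T+S^{1/2}Z$, where $Z$ has $N$ columns and independent standard normal entries, and $T$ and $S\succeq O$ are nonrandom. Suppose that $T^TT\to T_0$, $\|S\|\to0$ and $\tr(S^2)\to\sigma^2>0$. Then $Y^TY-\tr(S)I_N$ converges to $T_0+\sigma\Xi$ in total variation.
\end{lemma}
\begin{proof}
The cross term $T^TS^{1/2}Z$ tends to zero in mean square, so Lyapunov's theorem gives convergence in law. Let $s_a$ be the eigenvalues of $S$. For $g\sim N(b,s)$, we have $|\E\exp(\mathrm i\theta g^2)|\le(1+4s^2\theta^2)^{-1/4}$. Diagonalizing $S$ and a symmetric matrix $\Theta$, we obtain
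\[
|\E\exp\{\mathrm i\tr(\Theta Y^TY)\}|\le\prod_a(1+4s_a^2\|\Theta\|_F^2)^{-1/4}\le(1+4\epsilon\|\Theta\|_F^2)^{-\tr(S^2)/(4\epsilon)}
\]
once $\|S\|^2\le\epsilon$. The last step uses concavity of the logarithm. For a small fixed $\epsilon$, this gives an integrable bound valid for all large $d$. The densities converge by Fourier inversion, and Scheff\'e's lemma completes the proof.
\end{proof}

The following lemma is the main step towards necessity. Its second part adds one large eigenvalue to the noise while preserving geometric consistency.

\begin{lemma}\label{linfl}
In the model of Section 3, let $p\le n-2$ and $L_p\to0$ in probability. Suppose that $\Gamma_{p+1}\to\Gamma$. Let $q\in\{0,\dots,p\}$ satisfy $\lambda_s/\tau_p\to\infty$ for $s\le q$ and $\lambda_{q+1}=O(\tau_p)$.
\begin{itemize}
\item[(i)] The limit of $\Gamma_q$ has rank at most $p-k+1$.
\item[(ii)] If $q<p$, then along a subsequence there are models of the same type, marked by primes, such that $L_p'\to0$ in probability, $\lambda_{q+1}'/\tau_p'\to\infty$ and $\delta'(\tau_p')\le\delta(\tau_p)$.
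\end{itemize}
\end{lemma}
\begin{proof}
Rescale so that $\tau_p=1$. We restrict all matrices with $n$ columns to $\cE$, identified with $\R^N$. Then $E=\Sigma_*^{1/2}Z$ with $Z$ standard normal, and $L_p$ is a function of $G=X_0^TX_0$.

(i) Lemmas \ref{lbasic} and \ref{lpsi} give $\Lambda_q^{-1/2}H_q^TX_0\hat Q=o_P(1)$. By (\ref{sin}), $U^T\hat Q=o_P(1)$. In view of (\ref{model}), the matrix
\[
B=\begin{pmatrix}U^T\\ \Lambda_q^{-1/2}H_q^TE\end{pmatrix}
\]
satisfies $B\hat Q=o_P(1)$. So $B$ is within $o_P(1)$ of a matrix of rank at most $p$. The columns of its lower block are independent $N(0,\Gamma_q)$ vectors. Hence $B$ converges in law to a matrix whose rank is almost surely $\min\{N,\,k-1+\rank(\lim\Gamma_q)\}$. Since $p<N$, the claim follows.

(ii) For each $K>0$, we add a positive semidefinite matrix of rank one to $\Sigma_*$, possibly after appending a zero coordinate to the data. We do this so that, for fixed $K$, the law of the new matrix $G'$ is contiguous to that of $G$. Then $L_p'\to0$ in probability for each fixed $K$. By a diagonal argument, the same holds when $K\to\infty$ sufficiently slowly.

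For any such modification, interlacing gives $1\le\tau_p'^2\le1+\lambda_p^2$, which is bounded because $q<p$. Also, $\delta'(\tau_p')\le\delta(\tau_p)$ by monotonicity of the matrix inverse. It remains to construct the modification and to check that $\lambda_{q+1}'\to\infty$. We may assume that $\lambda_{p+1}$ converges.

\emph{Case 1: $\lambda_{p+1}\to0$.} Append an independent $N(0,K^2)$ coordinate to each observation. Then $G'=G+K^2gg^T$, with an independent $g\sim N(0,I_N)$. Clearly $\lambda_{q+1}'\to\infty$ if $K\to\infty$.

To prove contiguity, let $J$ be the projection onto the range of $\Sigma_*^{1/2}P_p$, and condition on $JZ$. This fixes $P_pX_0$. The matrix $(I-P_p)X_0$ is conditionally normal. Its conditional mean has squared norm $O_P(\lambda_{p+1})$, and its columns are independent with covariance matrix
\[
S=(I-P_p)\Sigma_*^{1/2}(I-J)\Sigma_*^{1/2}(I-P_p).
\]
The difference $(I-P_p)\Sigma(I-P_p)-S$ is positive semidefinite, with rank at most $p+k-1$ and norm at most $\lambda_{p+1}$. Thus $\|S\|\to0$ and $\tr(S^2)\to1$. By Lemma \ref{lclt}, the total variation distance between $G$ and $X_0^TP_pX_0+\tr(S)I+\Xi$ tends to zero, where $\Xi$ is independent of $X_0$. The law of $\Xi+K^2gg^T$ does not depend on $d$ and is absolutely continuous with respect to that of $\Xi$. Contiguity follows.

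\emph{Case 2: $\lim\lambda_{p+1}>0$.} Since $\Gamma_{p+1}=I-m_{p+1}m_{p+1}^T$, the rank of $\Gamma$ is at least $p-k+2$. By (i) and positive semidefiniteness, its first $q$ rows have rank at most $p-k+1$. So there is a fixed vector $a$ such that $\Gamma a$ is nonzero and has its first $q$ entries equal to zero. Put
\[
g=\Sigma_*^{1/2}H_{p+1}\Lambda_{p+1}^{-1/2}a,\qquad b=\Sigma_*^{1/2}g,\qquad\Sigma_*'=\Sigma_*+K^2bb^T .
\]
We have $\|g\|\le\|a\|$. For fixed $K$, the modification multiplies the variance of the standardized noise in one direction by a bounded factor, so contiguity holds.

Next, $\Lambda_{p+1}^{-1/2}H_{p+1}^Tb\to\Gamma a$. Hence $\epsilon_d=\sum_{s\le q}(h_s^Tb)^2/\lambda_s\to0$, while $(h_{s_0}^Tb)^2\ge c>0$ for some $q<s_0\le p+1$ and all large $d$. Let $K\to\infty$ slowly enough that also $K^2\epsilon_d\to0$. For $w$ in the span of $h_1,\dots,h_q$ and $\alpha\in\R$, we have $(w^Tb)^2\le\epsilon_dw^T\Sigma w$, and so
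\[
(w+\alpha h_{s_0})^T\Sigma'(w+\alpha h_{s_0})\ge(1-K^2\epsilon_d)\,w^T\Sigma w+cK^2\alpha^2/2 .
\]
This diverges uniformly on the unit sphere of a $(q+1)$-dimensional space. Therefore $\lambda_{q+1}'\to\infty$.
\end{proof}

The last lemma is used for Theorem \ref{t4}. It places no upper bound on the entries of $D$.

\begin{lemma}\label{lover}
Fix $N\ge2$, constants $c,C>0$, and compact intervals $I_1,I_2$ of positive length. Let $u$ be the last coordinate vector of $\R^N$. Let $D\succeq cI_{N-1}$ be a nonrandom diagonal matrix. Suppose that:
\begin{itemize}
\item[(a)] $\theta$ has a density that is at least $c$ on $I_1$; given $\theta$, the $(N-1)\times N$ matrix $Z$ has independent normal entries with unit variance and means bounded by $C$;
\item[(b)] $T(\cdot)$ is a nonrandom polynomial of degree at most two, with symmetric $N\times N$ coefficients of norm at most $C$; the function $\phi=u^TT(\cdot)u$ satisfies $\phi'\ge c$ on $I_1$ and $\phi(I_1)\supset I_2$.
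\end{itemize}
Then the law of $Z^TD^2Z+T(\theta)$ is bounded below by a measure that depends only on $D$ and the fixed quantities. The total mass of this measure is positive and does not depend on $D$.
\end{lemma}
\begin{proof}
Write $Z=Z_1(I_{N-1},\zeta)$ with $Z_1$ square, and partition $T=T(\theta)$ accordingly. Put
\[
J=Z_1^{-T}T_{11}Z_1^{-1},\quad B=Z_1^TD^2Z_1+T_{11},\quad f=T_{12}-T_{11}\zeta,\quad b=(-\zeta^T,1)^T .
\]
Consider the domain $\|Z_1-KI\|_F\le1$, $\|\zeta\|\le\epsilon$, $\theta\in I_1$, with $K$ large and $\epsilon$ small. There $J=O(K^{-2})$. Define $\Phi(Z_1,\zeta,\theta)=(\tilde Z,\tilde\zeta,\tilde\phi)$ by
\[
\tilde Z=(I+D^{-2}J)^{1/2}Z_1,\qquad\tilde\zeta=\zeta+B^{-1}f,\qquad\tilde\phi=b^TTb-f^TB^{-1}f,
\]
where the square root is given by its power series. Since $D\tilde Z=(I+D^{-1}JD^{-1})^{1/2}DZ_1$, we have $\tilde Z^TD^2\tilde Z=B$. The number $\tilde\phi$ is the Schur complement of $B$ in $Z^TD^2Z+T$, and
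\begin{equation}\label{schur}
Z^TD^2Z+T=(I,\tilde\zeta)^T\tilde Z^TD^2\tilde Z(I,\tilde\zeta)+\tilde\phi\,uu^T .
\end{equation}

We have $B^{-1}=Z_1^{-1}(I+D^{-2}J)^{-1}D^{-2}Z_1^{-T}$. Thus $\Phi$ depends on $D$ only through the bounded matrix $D^{-2}$. It follows that $\Phi$ is Lipschitz, uniformly in $D$ and $T(\cdot)$. It also follows that $\Phi$ differs uniformly by $O(1/K)$ from
\[
\Phi_0(Z_1,\zeta,\theta)=(Z_1,\zeta,b^TT(\theta)b).
\]
By (b), we can fix $\epsilon$ so that $b^TT(\theta)b$ is strictly increasing on $I_1$ and covers the middle half of $I_2$. Then $\Phi_0$ is a homeomorphism onto its image. This image contains a closed ball $\mathbb B$ centered at $(KI,0,\phi_0)$, where $\phi_0$ is the midpoint of $I_2$. The radius of $\mathbb B$ does not depend on $K$.

Let $\mathbb B'$ be the concentric ball of half the radius, and fix $K$ large. For $a\in\mathbb B'$, the map $w\mapsto a-(\Phi-\Phi_0)(\Phi_0^{-1}w)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, so the image of $\Phi$ contains $\mathbb B'$.

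By (a), the density of $(Z_1,\zeta,\theta)$ is uniformly bounded below on the domain. A Lipschitz map increases volume by at most a constant factor. Hence the law of $(\tilde Z,\tilde\zeta,\tilde\phi)$ is at least a fixed positive multiple of Lebesgue measure on $\mathbb B'$. The image of this measure under (\ref{schur}) has the required properties.
\end{proof}

\subsection{Proofs of the theorems and corollaries}
\subsubsection{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}
We may assume $\delta(\rho_p)>0$. Take $\rho=\rho_p$ in (\ref{W}). By (\ref{model}),
\[
n^{1/2}U^T\hat Q=W^TP_pX_0\hat Q+W^T(I-P_p)X_0\hat Q-W^TE\hat Q .
\]
By Lemma \ref{lbasic} and (\ref{model}), the expected squared Frobenius norms of the three terms are at most
\[
2n\rho\|W\|_F^2,\qquad n\lambda_{p+1}\|W\|_F^2,\qquad n\tr(W^T\Sigma_*W).
\]
Since $\lambda_{p+1}\le\rho$, the Minkowski and Cauchy--Schwarz inequalities give
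\[
\E\|U^T\hat Q\|_F^2\le\{(1+\sqrt2)^2+1\}\tr\{W^T(\Sigma_*+\rho I)W\}\le7(k-1)/\delta(\rho).
\]
Theorem \ref{t1} now follows from (\ref{sin}).

We turn to Corollary \ref{c1}, where $p=k-1$. The $l$th column of $M$ is a fixed positive multiple of $\mu_l-\sum_{i>l}\eta_i\mu_i/(1-\eta_{(l)})$. Under (C5), this vector is $\mu_{l,l+1}+o(\Delta_{l,l+1}^{1/2})$, and the columns are asymptotically orthogonal. Hence, uniformly in $y$,
\begin{equation}\label{graded}
\|My\|^2\asymp\sum_l\Delta_{l,l+1}y_l^2 .
\end{equation}
This gives the last statement of (i).

Under (C2), $\ell_1$ and $\tau_{k-1}$ are at most $\tr(\Sigma_*^2)^{1/2}=o(\Delta_{\min})$. Apply Lemma \ref{lpsi} with $b=\tr(\Sigma_1)$. The average of $\E\|P_pe_j\|^2$ is at most $p\ell_1$, so (C3) and (C4) give $\psi_{k-1}=o(\Delta_{\min})$. Since $\delta(\rho)\ge\lambda_{\min}(M^TM)/(\ell_1+\rho)$, part (i) follows.

For (ii), note that $\lambda_p\ge\lambda_{\min}(M^TM)\ge\rho_p\delta(\rho_p)$. Thus $\lambda_p/\rho_p\to\infty$, and $\rho_p=o(\Delta_{k-1,k})$ by (\ref{graded}). Lemma \ref{lrank}, applied along subsequences, gives $\Gamma_p\to O$. So the square matrix $m_p$ is asymptotically orthogonal, and $\Lambda_p^{-1/2}H_p^TE=o_P(1)$. Consequently,
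\[
H_p^TX_0=n^{1/2}H_p^TM\tilde U^T,\qquad\tilde U=(\tilde u_1,\dots,\tilde u_{k-1})=U+o_P(1).
\]
Since $\|(I-P_p)M\|^2\le\lambda_k\le\rho_p$, relation (\ref{graded}) also holds with $H_p^TM$ in place of $M$. Therefore $\|P_pX_0a\|^2\asymp\sum_l\Delta_{l,l+1}(\tilde u_l^Ta)^2$.

By (\ref{form}) and the Courant--Fischer theorem, the $i$th eigenvalue of $(n-1)S_D-\kappa I$ on $\cE$ is at most $O_P(\Delta_{i,i+1})$. Taking $a=\hat u_i$ in (\ref{form}) then gives $\tilde u_l^T\hat u_i=o_P(1)$ for $l<i$. Thus $U^T(\hat u_1,\dots,\hat u_{k-1})$ is asymptotically triangular. By Theorem \ref{t1}, it is also asymptotically orthogonal. Hence it is asymptotically diagonal with entries $\pm1$, which is (\ref{ya}).

\subsubsection{Proof of Theorem \ref{t2}}
Theorem \ref{t1} gives $L_p(\cG_0)=o_P(1)$. There are finitely many partitions. By (\ref{sin}), it suffices to prove that
\begin{equation}\label{wrong}
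1/\|U_\cG^T\hat Q\|_F=O_P(1)\quad\text{for each }\cG\ne\cG_0 .
\end{equation}
Any such $\cG$ splits a true class, so the range of $U_\cG$ is not contained in $\mathcal B$. In case (i), $\hat Q$ converges in probability to the projection onto $\cE\cap\mathcal B^\perp$, and (\ref{wrong}) follows.

In case (ii), put $r=p-k+1$. Every subsequence has a further subsequence along which the following hold: the mean and covariance matrix of $z_j$ in class $i$ converge, say to $a_i$ and $C_i$; and $(z_1,\dots,z_n)$ converges in law, say to $(\zeta_1,\dots,\zeta_n)$. The $\zeta_j$ are independent, and
\begin{equation}\label{total}
\sum_i\eta_ia_i=0,\qquad\sum_i\eta_i(C_i+a_ia_i^T)=I_p .
\end{equation}
By Lemma \ref{lrank}, $\sum_i\eta_iC_i$ has rank at most $r$, and hence so does each $C_i$. For $j$ in class $i$, $\zeta_j-a_i$ lies in the range of $C_i$. By Condition \ref{B} and the portmanteau theorem, $w^T\zeta_j$ has no atom when $C_iw\ne0$.

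Divide class $i$ into at most two groups, and choose a base point in each. Subtract its base point from each of the other $\zeta_j$. This gives at least $n_i-2\ge r$ differences. Given the base points and the earlier differences, each difference almost surely avoids any specified proper subspace of the range of $C_i$. So the differences span that range. There are finitely many divisions. Thus, almost surely, the following holds for all $w$: if $w^T\zeta_j$ takes at most two values on class $i$, then $C_iw=0$ and $w^T\zeta_j=w^Ta_i$ throughout the class.

This has two consequences. First, if $w^T\zeta_j$ is constant over all $j$, then $w=0$ by (\ref{total}). So the centered matrix $(\zeta_j-\bar\zeta)_{j\le n}$ has a row space $\mathcal T$ of dimension $p$. Second, every two-valued vector in $\mathcal T$ is constant on each true class. So $\mathcal T$ does not contain the range of $U_\cG$.

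By Lemma \ref{lbasic} and $\lambda_p/\rho_p\to\infty$, we have $(z_1,\dots,z_n)\hat Q=o_P(1)$. Since $\hat Q$ has rank $N-p$, it converges in law to the projection onto $\cE\cap\mathcal T^\perp$. Hence $\|U_\cG^T\hat Q\|_F$ has an almost surely positive limit in law along the chosen subsequence. This proves (\ref{wrong}).

\subsubsection{Proofs of Theorem \ref{t3} and Corollary \ref{c2}}
Assume (\ref{iff}). Geometric consistency follows from Theorem \ref{t1}, Lemma \ref{lpsi} and (\ref{scale}). For $d\ge n$, the eigenvalues of $S_D$ on $\cE$ are almost surely distinct. Give $\hat u_{n-1}$ an independent random sign. It lies in the range of $\hat Q$, so $U^T\hat u_{n-1}=o_P(1)$.

The law of $S_D$ is invariant under the orthogonal maps of $\cE$ that fix $\mathcal B$ pointwise. Therefore $\hat u_{n-1}$ converges in law to a vector $\xi$ that is uniform on the unit sphere of $\cE\cap\mathcal B^\perp$. For $\cG\ne\cG_0$, the map $U_\cG^T$ is not zero on this space, so $U_\cG^T\xi\ne0$ almost surely. This gives (\ref{wrong}), and hence $\Prob(\hat\cG_p=\cG_0)\to1$.

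Conversely, suppose that $L_p\to0$ in probability while $\delta(\tau_p)$ is bounded along a subsequence. Pass to a further subsequence along which $\Gamma_{p+1}$ converges and each $\lambda_s/\tau_p$, $s\le p$, converges in $[0,\infty]$. Let $q$ be the number of infinite limits. If $q<p$, Lemma \ref{linfl}(ii) gives models with a larger $q$, for which $L_p$ still tends to zero and $\delta(\tau_p)$ is still bounded. After at most $p$ such steps we have $q=p$. Then Lemma \ref{linfl}(i) and Lemma \ref{lrank} give $\delta(\tau_p)\to\infty$, a contradiction.

Corollary \ref{c2} follows from Corollary \ref{c1}(ii) and the fact that (\ref{ya}) implies $L_{k-1}\to0$ in probability.

\subsubsection{Proof of Theorem \ref{t4}}
Replacing $\mu_{1,2}$ by $t\mu_{1,2}$ gives a mixture covariance matrix between $\Sigma$ and $4\Sigma$. By (\ref{scale}), statement (i) is preserved along every sequence of values $t\in[1,2]$. Hence (i) implies (ii) by Theorem \ref{t3}. Clearly (ii) implies (iii).

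Suppose that (i) fails, and take a subsequence along which its left side is bounded. Rescale so that $\tau_{n-2}=1$, that is, $\sum_{s\ge N}\lambda_s^2=1$. Let $\beta_s$ be the coordinates of $\mu_{1,2}$ in an eigenbasis of $\Sigma_*$. Then
\begin{equation}\label{bdd}
\sum_s\frac{\beta_s^2}{\ell_s+1}=O(1),\qquad\sum_{s\ge N}\ell_s^2\le1 .
\end{equation}
Let $y\in\cE\cong\R^N$ be the centered indicator vector of class 1. On $\cE$, the matrix $(n-1)S_D$ equals
\[
G=\sum_sw_sw_s^T,\qquad w_s=t\beta_sy+\ell_s^{1/2}g_s,
\]
where the $g_s$ are independent $N(0,I_N)$ vectors.

Since $n\ge3$, a permutation of the labels gives a different partition. Its vector $y'$ satisfies $\|y'\|=\|y\|$ and $y'\ne\pm y$. Take $u=(y+y')/\|y+y'\|$ as the last basis vector of $\cE$, so that $u^Ty=u^Ty'>0$.

We show that, for a suitable distribution of $t$, the laws of $G$ under $y$ and $y'$ are both bounded below by a common measure whose mass stays away from zero. The two error probabilities of any rule then sum to at least that mass, so (iii) fails. Pass to a subsequence along which $\ell_1,\dots,\ell_N$ converge in $[0,\infty]$ and $\sum_{s\ge N}\ell_s^2\to\sigma^2$.

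\emph{Case 1: $\ell_N\to0$ and $\sigma>0$.} Take $t=1$, and let $q<N$ be the number of $\ell_s$ with a nonzero limit. By (\ref{bdd}), $\beta_s^2/\ell_s$ is bounded for $s\le q$. So the two normal laws of $(w_1,\dots,w_q)$ have a common part whose mass stays away from zero. We may also assume that $\sum_{s>q}\beta_s^2\to b<\infty$. By Lemma \ref{lclt}, the independent remainder $\sum_{s>q}(w_sw_s^T-\ell_sI)$ converges in total variation to $byy^T+\sigma\Xi$ or to $by'y'^T+\sigma\Xi$. Both limits have everywhere positive densities. This proves the claim in Case 1.

In the other two cases, $\ell_{N-1}$ is bounded away from zero, as we check below. Put $D=\diag(\ell_1,\dots,\ell_{N-1})^{1/2}$. Then $\sum_{s<N}w_sw_s^T=Z^TD^2Z$, and by (\ref{bdd}) the matrix $Z$ is as in Lemma \ref{lover}(a).

\emph{Case 2: $\lim\ell_N>0$.} Here $\ell_{N-1}\ge\ell_N$. Take $t=1$, and write $w_N=\theta u+w^\perp$ with $w^\perp$ orthogonal to $u$. The variable $\theta$ is normal, with bounded mean and with variance bounded away from zero and infinity. It is independent of $Z$, $w^\perp$ and
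\[
T_0=\sum_{s>N}(w_sw_s^T-\ell_sI).
\]
By (\ref{bdd}), there is a constant $C_0$ such that $\|w^\perp\|\le C_0$ and $\|T_0\|\le C_0$ with probability at least $1/2$, under either labeling. Condition on such values, and put $T(\theta)=w_Nw_N^T+T_0$. Then $\phi(\theta)=\theta^2+u^TT_0u$. Lemma \ref{lover} applies with $I_1=[1,(2C_0+3)^{1/2}]$ and $I_2=[C_0+1,C_0+3]$.

\emph{Case 3: $\sigma=0$.} Since $\sum_{s>N}\lambda_s^2\le\sum_{s\ge N}\ell_s^2\to0$, we have $\ell_{N-1}\ge\lambda_N\to1$. The Courant--Fischer theorem gives $\lambda_N\le\ell_N+\eta_1\eta_2\sum_{s\ge N}\beta_s^2$. With (\ref{bdd}), we may therefore assume that $\sum_{s\ge N}\beta_s^2\to b\in(0,\infty)$.

Let $\theta=t$ be uniform on $I_1=[1,2]$, and condition on $(g_s)_{s\ge N}$. The coefficients of the polynomial
\[
T(\theta)=\sum_{s\ge N}(w_sw_s^T-\ell_sI)
\]
converge in probability to those of $\theta^2byy^T$, or of $\theta^2by'y'^T$ under the other labeling. In both cases, the coefficients of $\phi$ converge to those of $b_0\theta^2$, where $b_0=b(u^Ty)^2>0$. With probability tending to one, Lemma \ref{lover} applies with $I_2=[2b_0,3b_0]$.

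In Cases 2 and 3, $G$ differs from $Z^TD^2Z+T(\theta)$ by a nonrandom multiple of the identity, which is the same for both labelings. The measure given by Lemma \ref{lover} depends neither on the labeling nor on the values conditioned on. Integrating over those values proves the claim, and completes the proof.

\end{document}
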